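\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Construction}{Construction}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{The Minimum Input Length for Extracting a Nearly Fair Bit from a Slightly Unpredictable Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider independent bits whose probabilities of being $1$ vary arbitrarily in a known interval $[a,b]$, where $0<a<b$ and $a+b<1$. We ask how many symbols a seedless variable-length extractor must read to produce one bit that is $\epsilon$-close to fair for every such source. When $b-a\le 2a^2(1-a-b)^2$, we determine the minimum expected input length on each fixed coin in the interval, up to a factor $1+o(1)$ as $\epsilon\to0$. The constant is the value of an extremal problem for logarithmic potentials. The lower bound covers all stopping rules. It is attained by an extractor that outputs the parity of a fixed number of symbols, except on a rare event. As the interval shrinks to its midpoint $p<1/2$, the optimal error exponent per symbol is $(3p-2p^2)\ln\frac1{b-a}$ plus an explicit constant plus $o(1)$, whereas fixed-length extractors cannot exceed $2p\ln\frac1{b-a}+O(1)$.
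\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the number of tosses of an unreliable coin that are needed to simulate one toss of a fair coin. If the bias of the coin is constant, an exactly fair bit can be obtained from a finite expected number of tosses. Von Neumann \cite{vN} showed this for an unknown bias, and the interval algorithm of Han and Hoshi \cite{HH} treats known distributions. If the bias changes from toss to toss, one has to accept an error $\epsilon$, and the input length grows as $\epsilon$ decreases.

Zhou and Bruck \cite{ZB} introduced variable-length extractors to minimize the expected number of symbols read from such imperfect sources. Their running example is an independent process in which one symbol has probability in $[0.9,0.91]$ at every step. They study the cost per output bit when the output is long. Their seedless construction is a cascade, in which a fixed-length extractor supplies the seed of a variable-length one. Their analysis does not determine the cost of making $\epsilon$ small. Here we find how far that cost can be reduced for one output bit.

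Let the bits be independent with $P[x_i=1]\in[a,b]$. For an interval centered at $1/2$, the parity of the input is the best fixed-length rule \cite[Sec.~II]{ZBlin}. For other intervals parity still has exponentially small error, but better rules exist. Nonlinear and linear correctors are studied in \cite{Dichtl,Lach,GV}, and von Neumann's procedure with a drifting bias in \cite{AC}. The extractors of \cite{KRVZ} have exponentially small error on much larger classes of sources. For adaptively chosen distributions, a model that goes back to Santha and Vazirani \cite{SV}, the possible orders of the error are classified in \cite{BBEG}. Sharp exponents for seeded hashing appear in \cite{RC}. To our knowledge, the optimal seedless exponent was not known for any interval that is not centered at $1/2$.

After exchanging the two symbols if necessary, such an interval has $a+b<1$. Throughout the paper,
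$$0<a<b,\qquad \mu=1-a-b>0,\qquad \delta=b-a .$$
Our lower bounds assume that the interval is \emph{narrow}, meaning that
\begin{equation}\label{narrow}
\delta\le 2a^2\mu^2 .
\end{equation}
Both intervals used as examples in \cite{ZB}, which become $[0.09,0.1]$ and $[0.18,0.2]$, are narrow.

Let $N_q(\epsilon)$ be the least expected input length, on the coin with constant probability $q\in[a,b]$, of a one-bit extractor that has error at most $\epsilon$ on the whole class. Our main result, Theorem~\ref{main}, is that for narrow intervals
$$N_q(\epsilon)=(1+o(1))\,\frac{\ln(1/\epsilon)}{\Lambda(q)}\qquad(\epsilon\to0),$$
with $\Lambda(q)$ given in Definition~\ref{defL}. When the interval shrinks to its midpoint $p$, Theorem~\ref{small} evaluates $\Lambda(q)$ in closed form up to $o(1)$. Its leading term is
$$(3p-2p^2)\ln(1/\delta).$$
The same closed form holds if the expected length is measured on the worst source in the class. In this limit, fixed-length extractors need more input by a factor of at least $3/2-p-o(1)$, and so does the cascade of \cite{ZB}.

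\begin{Example}\label{ex1}
Let $[a,b]=[0.09,0.1]$ and $q=0.095$. The table gives the limit of $\ln(1/\epsilon)$ divided by the expected input length.
\begin{center}\upshape
\begin{tabular}{ll}
Parity of the symbols & $0.198$\\
Parity of the outputs of von Neumann's procedure & $0.245$\\
Parity of the number of all-zero blocks, in blocks of seven & $0.448$\\
Optimal extractor (Example~\ref{ex2}) & between $1.02$ and $1.05$
\end{tabular}
\end{center}
The optimal exponent is more than three times the entropy of the coin, which is $0.314$ nats.\hfill$\Box$
\end{Example}

Several of our tools come from other problems. Linear programming duality followed by the maximum principle for a generating function is the method used for population recovery in \cite{MS,PSW,DOS}. Extremal measures of the kind we use are standard in weighted polynomial approximation \cite{ST,PV}. These methods handle rules that depend only on the number of zeros. To bound arbitrary rules, we construct a family of quadratic forms on one symbol and interpolate its tensor powers, in the spirit of Stein \cite{Stein}.

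Section~\ref{pre} gives the definitions. Section~\ref{low} proves the lower bound, and Section~\ref{con} gives the matching construction. Section~\ref{sl} evaluates the exponent and compares variable and fixed input lengths.

\section{Preliminaries}\label{pre}

\subsection{Sources and Extractors}

Let $\mathcal I$ be the class of sources $x_1x_2\ldots$ of independent bits with $P[x_i=1]\in[a,b]$ for every $i$. Let $\mathcal M_q$ be the source in which all these probabilities equal $q$.

An \emph{extractor} is a deterministic stopping rule $\tau$, almost surely finite on every source in $\mathcal I$, together with an output $Y\in\{1,-1\}$ determined by $x_1\ldots x_\tau$. It has \emph{error} $\epsilon$ if $Y$ is within statistical distance $\epsilon$ of uniform on the whole class, that is,
$$|E_{\mathcal R}[Y]|\le2\epsilon\quad\text{for all }\mathcal R\in\mathcal I .$$
Taking infima over extractors with error $\epsilon$, we put
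$$N_q(\epsilon)=\inf E_{\mathcal M_q}[\tau],\qquad N_{\max}(\epsilon)=\inf\sup_{\mathcal R\in\mathcal I}E_{\mathcal R}[\tau].$$
We write $N_{\rm fix}(\epsilon)$ for the least input length when $\tau$ must be constant. We will often use
$$1-2a=\mu+\delta,\qquad 1-2b=\mu-\delta,\qquad a\mu\le1/8 .$$

\subsection{The Exponent}

A \emph{measure} will mean a nonzero nonnegative measure $\nu$ on $\mathbb R$ with compact support and a bounded density $\nu(s)$. Its mass is $\|\nu\|$. For $\Re w\ge0$ and real $t$, let
$$V_\nu(w)=\int\ln\left|\frac{w+\mu-is}{w-\mu-is}\right|d\nu(s),\qquad
\varphi(t)=\frac12\ln\frac{(1+\mu)^2+t^2}{\delta^2+t^2}.$$
The potential $V_\nu$ is continuous, and it vanishes on the imaginary axis and at infinity. In the open half-plane it is positive, and it is harmonic off $\mu+i\operatorname{supp}\nu$.

\begin{Definition}\label{defL}
For a measure $\nu$, let
$$\kappa(\nu)=\int\frac{\mu\,d\nu(s)}{\mu^2+s^2},\qquad
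\lambda(\nu)=\min_{t\in\operatorname{supp}\nu}\big[\varphi(t)-V_\nu(\mu+it)\big].$$
For $0<q<1$, define $\Lambda(q)=\sup\{\lambda(\nu):\kappa(\nu)=1-q\}$.
\end{Definition}

We will approximate $\Lambda$ by the elementary function
\begin{equation}\label{L0}
\Lambda_0(\gamma)=\gamma\ln\frac{4\mu\gamma}{\delta}+\ln\frac{1+\mu}{2\mu}
-\frac{1+\gamma}2\ln(1+\gamma)+\frac{1-\gamma}2\ln(1-\gamma),\qquad 0<\gamma<1.
\end{equation}
Comparing derivatives, and limits at $\gamma=1$, shows that
\begin{equation}\label{L0int}
\Lambda_0(\gamma)=\ln\frac{1+\mu}{\delta}-\int_\gamma^1\ln\frac{4\mu u}{\delta\sqrt{1-u^2}}\,du .
\end{equation}

\subsection{Facts from Complex Analysis}

\emph{Maximum principle} \cite{Ransford}. Suppose that a function is subharmonic and bounded above on an open subset of the right half-plane. If its upper limit at every finite boundary point is at most $C$, then it is at most $C$ throughout. If $\phi$ is holomorphic and $v$ is harmonic, then $\ln|\phi|+v$ and $|\phi|e^v$ are subharmonic.

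\emph{Plemelj formulas} \cite{Musk}. If the density $\nu$ is H\"older continuous on $\mathbb R$, the gradient of $\int\ln|w-\mu-is|\,d\nu(s)$ extends continuously to the line $\Re w=\mu$ from each side. At $\mu+it$, the horizontal derivative is $\pm\pi\nu(t)$ and the vertical derivative is $\mathrm{p.v.}\int d\nu(s)/(t-s)$.

\emph{Inversion formula.} For an odd function $\psi$ analytic near $[-\ell,\ell]$, put
$$(D\psi)(t)=\frac1\pi\int_{-\ell}^{\ell}\frac{\psi(t)-\psi(s)}{t-s}\,\frac{ds}{\sqrt{\ell^2-s^2}} .$$
Then $D\psi$ is even and analytic, $\|D\psi\|_\infty\le\|\psi'\|_\infty$ on $[-\ell,\ell]$, and
\begin{equation}\label{inv}
\mathrm{p.v.}\int_{-\ell}^{\ell}\frac{\sqrt{\ell^2-s^2}\,(D\psi)(s)}{\pi(t-s)}\,ds=\psi(t),\qquad |t|<\ell .
\end{equation}
For $\ell=1$ and the Chebyshev polynomial $\psi=T_j$, we have $D\psi=U_{j-1}$ and (\ref{inv}) is classical. The general case follows by scaling and expansion.

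\section{Input Length and Error}\label{low}

In this section we assume (\ref{narrow}). We first find a measure for which the bracket in Definition~\ref{defL} is constant on the support. We then show that no extractor has a larger exponent than this constant.

\subsection{An Extremal Measure}

\begin{Lemma}\label{meas}
Let $0<q<1$. There are $\ell>0$ and an even analytic function $h$ on $[-\ell,\ell]$, with $|h|\le1/(2\mu^2)$, such that the following holds. Put $L=\sqrt{\delta^2+\ell^2}$, $\gamma=\delta/L$, and
\begin{equation}\label{dens}
\nu(t)=\frac{\sqrt{\ell^2-t^2}}{\pi}\left(\frac{\gamma}{\delta^2+t^2}+h(t)\right),\qquad |t|\le\ell .
\end{equation}
Then $\nu$ is a measure with $\|\nu\|\le1$ and $\kappa(\nu)=1-q$, and $\varphi(t)-V_\nu(\mu+it)=\lambda(\nu)$ for all $|t|\le\ell$. Moreover $\gamma\ge2a$, $L^2\le\delta\mu^2/2$, and
\begin{gather}
-\frac{5\ell^2}{4\mu^2}\le\gamma-\big(1-\mu\kappa(\nu)\big)\le\frac{\ell^2}{4\mu^2},\label{gam}\\
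|\lambda(\nu)-\Lambda_0(\gamma)|\le\frac{\ell^2}{4\mu^2}\Big(1+\ln\frac{4\mu}{\ell}\Big).\label{lam}
\end{gather}
\end{Lemma}

\begin{proof}
Consider any $\ell>0$ for which $\gamma\ge2a$. By (\ref{narrow}), $L^2=\delta^2/\gamma^2\le\delta\mu^2/2\le\gamma\mu^2$.

Let $\nu_0$ be the density (\ref{dens}) with $h=0$. Write $r^2=\delta^2+t^2$ and $\ell_u=\delta\sqrt{1-u^2}/u$. Then
\begin{equation}\label{mix}
\nu_0(t)=\frac{\sqrt{\delta^2-\gamma^2r^2}}{\pi r^2}=\int_\gamma^{\delta/r}\frac{du}{\pi\sqrt{\ell_u^2-t^2}} .
\end{equation}
So $\nu_0$ is the integral, over $u\in[\gamma,1]$, of the arcsine laws on $[-\ell_u,\ell_u]$. In particular $\|\nu_0\|=1-\gamma$. If $|h|\le1/(2\mu^2)$, the term containing $h$ has total variation at most $\ell^2/(4\mu^2)$. Since $L^2\le\gamma\mu^2$, the density (\ref{dens}) is then positive on $(-\ell,\ell)$ and has mass at most $1$.

The derivative of $\varphi(t)-V_\nu(\mu+it)$ vanishes on $(-\ell,\ell)$ exactly when
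$$\mathrm{p.v.}\int\frac{d\nu(s)}{t-s}=\frac{t}{\delta^2+t^2}+\psi_\nu(t),\qquad
\psi_\nu(t)=\int\frac{(t-s)\,d\nu(s)}{4\mu^2+(t-s)^2}-\frac{t}{(1+\mu)^2+t^2}.$$
The operator $D$ maps $t/(\delta^2+t^2)$ to $\gamma/(\delta^2+t^2)$. By (\ref{inv}), it therefore suffices to solve $h=D\psi_\nu$. We have
$$|\psi_\nu'|\le\frac1{4\mu^2}+\frac1{(1+\mu)^2}\le\frac1{2\mu^2}.$$
Hence $h\mapsto D\psi_\nu$ preserves the set of even continuous functions bounded by $1/(2\mu^2)$. It is a contraction, with constant at most $\ell^2/(8\mu^2)\le1/8$. Its fixed point is analytic and, after rescaling to $[-1,1]$, depends continuously on $\ell$.

If $\kappa(\nu)\le1$, the definition of $\kappa$ gives $\mu\kappa(\nu)\le\|\nu\|\le\mu\kappa(\nu)+\ell^2/\mu^2$, which implies (\ref{gam}). At $\gamma=2a$ we must have $\kappa(\nu)>1$, since otherwise (\ref{gam}) would give $\gamma\ge1-\mu-5\delta/8>2a$. As $\ell\to0$ we have $\kappa(\nu)\to0$. So some $\ell$ in our range gives $\kappa(\nu)=1-q$.

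Evaluating the constant at $t=0$ yields
$$\lambda(\nu)=\ln\frac{1+\mu}\delta-\int\ln\frac{2\mu}{|s|}\,d\nu(s)-\frac12\int\ln\Big(1+\frac{s^2}{4\mu^2}\Big)d\nu(s).$$
The last term has size at most $\ell^2/(8\mu^2)$. The mean of $\ln|s|$ is $\ln(\ell/2)$ under the arcsine law on $[-\ell,\ell]$, and $\ln(\ell/2)-1/2$ under the semicircle law. By (\ref{mix}) and (\ref{L0int}), the first two terms equal $\Lambda_0(\gamma)$ when $\nu$ is replaced by $\nu_0$. This replacement changes them by at most $\frac{\ell^2}{4\mu^2}(\frac12+\ln\frac{4\mu}\ell)$, and (\ref{lam}) follows.
\end{proof}

We call $q\in(0,b]$ \emph{admissible} if the measure of Lemma~\ref{meas} satisfies
\begin{equation}\label{adm}
L\le\frac{2a\mu^2}{2+\mu}\qquad\text{and}\qquad
\frac{2\delta}\mu+\frac{L^2}{\mu^2}+\frac{(2+\mu)L}{2\mu^2}\,(1-\mu+2L)\le\gamma^2 .
\end{equation}

\begin{Lemma}\label{admL}
Every $q\in[a,b]$ is admissible. If $\mu$ is fixed and $\delta$ is small enough, every $q\in(0,b]$ is admissible.
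\end{Lemma}

\begin{proof}
For $q\ge a$, (\ref{gam}) gives $\gamma\ge1-\mu(1-a)-5\delta/8\ge a(2+\mu)$. The first inequality then follows from $L=\delta/\gamma$ and (\ref{narrow}). Also
$$1-\mu+2L=2a+\delta+2L\le2a+\frac a4+\frac{4a}3<4a .$$
The three terms in the second inequality are thus at most $4a^2\mu$, $a^2\mu^2$ and $4a^2$. These add up to $a^2(2+\mu)^2\le\gamma^2$.

For the second claim, $\gamma\ge2a$ stays bounded away from zero while $L\le\delta/(2a)\to0$.
\end{proof}

\subsection{A Family of Quadratic Forms}

Fix an admissible $q$ and its measure $\nu$. Write $V=V_\nu$, $\lambda=\lambda(\nu)$ and $\kappa=1-q$. Let $I=\mu+i[-\ell,\ell]$, and let $\Omega$ be the open right half-plane with $I$ removed. On $\Omega$, define
$$U(w)=\ln|w+1|-V(w),\qquad H(w)=\int\frac{2\mu\,d\nu(s)}{\mu^2-(w-is)^2},\qquad g(w)=\frac{1-w^2}2H(w).$$
For $w=x+it$, the function $G=U_x-iU_t$ is holomorphic on $\Omega$, and
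\begin{equation}\label{G}
G(w)=\frac1{w+1}-H(w)=\frac{g(w)}{w-1}+\frac{1-g(w)}{w+1}.
\end{equation}
Note that $g(0)=\kappa$, and that $g$ is real on $[0,\mu)$ because $\nu$ is even.

Represent the symbol $0$ by $1$ and the symbol $1$ by $-1$. A complex function $f$ of one symbol extends to an affine function $f(w)$, with slope $f'$. Its expectations under the two extreme coins are $f(\mu+\delta)$ and $f(\mu-\delta)$. The following forms connect these two expectations with the two values $f(\pm1)$.

\begin{Lemma}\label{forms}
There is a holomorphic function $K$ on $\Omega$ such that the Hermitian forms
$$Q_w(f)=e^{2U(w)}\Big(|G(w)f(w)-f'|^2+|K(w)|\,|f(w)|^2\Big)$$
have bounded coefficients, extend continuously to the imaginary axis and to each side of $I$, and satisfy the following.
\begin{enumerate}
\item At each point of the imaginary axis, there is $\sigma\in[0,1]$ with
$$Q_w(f)=\sigma|f(1)|^2+(1-\sigma)|f(-1)|^2 .$$
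\item At each point of either side of $I$, there is $\sigma\in[0,1]$ with
$$Q_w(f)\le e^{2\lambda}\big(\sigma|f(\mu+\delta)|^2+(1-\sigma)|f(\mu-\delta)|^2\big).$$
\item For all small real $\theta>0$, we have $Q_\theta(f)\ge d_+|f(1)|^2+d_-|f(-1)|^2$, where
$$d_+=g(\theta)e^{-2V(\theta)}\Big(\frac{1+\theta}{1-\theta}\Big)^2,\qquad d_-=(1-g(\theta))e^{-2V(\theta)} .$$
\end{enumerate}
\end{Lemma}

\begin{proof}
Suppose that a random variable $\xi$ takes values in $\{\xi_1,\xi_2\}$ and that $E[1/(w-\xi)]=G$. We have $f(\xi)/(w-\xi)=f(w)/(w-\xi)-f'$. Splitting the second moment into squared mean and variance gives
\begin{equation}\label{var}
E\left|\frac{f(\xi)}{w-\xi}\right|^2=|Gf(w)-f'|^2+v\,|f(w)|^2,
\end{equation}
where
$$v=E|w-\xi|^{-2}-|G|^2=\Big|G-\frac1{w-\xi_1}\Big|\,\Big|G-\frac1{w-\xi_2}\Big| .$$
All three claims will follow by comparing $|K|$ with $v$.

\emph{Step 1: $0<g(it)\le\kappa$ for real $t$.} Put $c=\mu^2+s^2$. Since $\nu$ is even,
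$$g(it)=\int\frac{\mu(1+t^2)(c+t^2)}{(c+t^2)^2-4t^2s^2}\,d\nu(s).$$
The integrand is positive, and it is at most $\mu/c$ whenever $4s^2\le c(1-c)$. This condition holds on the support of $\nu$, because $|s|\le a\mu$ there and
$$c(1-c)\ge\mu^2\big(2a(1+\mu)-a^2\mu^2\big)\ge2a\mu^2\ge4a^2\mu^2 .$$

\emph{Step 2: $g(w_*)=1$ for some $w_*\in(0,\theta_0)$, where $\theta_0=\mu/(1+\mu)$.} For $0\le\theta<\mu$,
$$H(\theta)=\int\sum_\pm\frac{\mu\pm\theta}{(\mu\pm\theta)^2+s^2}\,d\nu(s)
\ge\frac{2\mu\|\nu\|}{\mu^2-\theta^2}\Big(1+\frac{\ell^2}{(\mu-\theta)^2}\Big)^{-1}.$$
Since $q\le b$, we have $\|\nu\|\ge\mu\kappa\ge\mu(\mu+a)$. Substituting $\theta=\theta_0$ gives
$$g(\theta_0)\ge\Big(1+\frac{a-\mu\delta}{\mu(2+\mu)}\Big)\Big(1+\frac{\ell^2(1+\mu)^2}{\mu^4}\Big)^{-1}.$$
Here $a-\mu\delta\ge3a/4$. By (\ref{adm}) and $a\mu\le1/8$,
$$\frac{\ell^2(1+\mu)^2}{\mu^4}\le\frac{4a^2(1+\mu)^2}{(2+\mu)^2}\le\frac{2a/3}{\mu(2+\mu)} .$$
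Thus $g(\theta_0)>1>g(0)$, and $w_*$ exists.

\emph{Step 3: the function $K$.} Let $B_z(w)=(w-z)/(w+z)$, and put
$$A=\Big(G-\frac1{w-1}\Big)\Big(G-\frac1{w+1}\Big)=-\frac{4g(1-g)}{(1-w^2)^2},\qquad K=A\,\frac{B_1B_\mu}{B_{w_*}} .$$
The only possible pole of $A$ in $\Omega$ is a simple one at $1$, and $A(w_*)=0$. So $K$ is holomorphic. The Plemelj formulas give continuity up to the boundary. At infinity, $e^U=O(|w|)$, $Gf(w)-f'=O(|w|^{-1})$ and $K=O(|w|^{-4})$. Hence the coefficients of $Q_w$ are bounded.

On the imaginary axis, $|K|=|A|$ and $e^U=|w-1|=|w+1|$. Claim 1 follows from (\ref{G}), Step 1 and (\ref{var}), with $\xi=\pm1$ and $\sigma=g(w)$.

For small $\theta>0$,
$$\ln\left|\frac{K(\theta)}{A(\theta)}\right|=2\theta\Big(\frac1{w_*}-1-\frac1\mu\Big)+O(\theta^2),$$
which is positive by Step 2. Also $0<g(\theta)<1$. So (\ref{var}) with $\xi=\pm1$ gives claim 3.

\emph{Step 4: the segment.} Let $w=\mu+it\in I$ and $r=\sqrt{\delta^2+t^2}\le L$. By Lemma~\ref{meas}, $U(w)=\lambda+\ln r$, so $\Im G=-t/r^2$. By the Plemelj formulas,
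$$\Re G=\pm\pi\nu(t)+\frac{1+\mu}{(1+\mu)^2+t^2}-\int\frac{2\mu\,d\nu(s)}{4\mu^2+(t-s)^2}.$$
The fraction and the integral both lie in $[0,1/(2\mu)]$, and $\ell|h|\le1/(2\mu)$. Using (\ref{mix}), we get $|\Re G|\le\sqrt{\delta^2-\gamma^2r^2}/r^2+1/\mu$. Therefore
\begin{equation}\label{Gb}
r^2|G|^2\le1-\gamma^2+\frac{2\delta}\mu+\frac{L^2}{\mu^2}\le1 .
\end{equation}
The line of imaginary part $-t/r^2$ meets the circle of radius $1/r$ about the origin at the two points $1/(w-\mu\mp\delta)$. By (\ref{Gb}), $G$ lies on the chord between them. So (\ref{var}) applies with $\xi=\mu\pm\delta$ and $v=r^{-2}-|G|^2$.

It remains to check that $|K|\le v$. We have
$$r\Big|G-\frac1{w+1}\Big|\le1+\mu,\qquad
r\Big|G-\frac1{w-1}\Big|\,|B_1|\le\frac{1-\mu+2L}{1+\mu},$$
$$|B_\mu|\le\frac L{2\mu},\qquad \frac1{|B_{w_*}|}\le\frac{\mu+\theta_0}{\mu-\theta_0}=\frac{2+\mu}\mu .$$
Multiplying these bounds, and then using (\ref{adm}) and (\ref{Gb}), gives
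$$r^2|K|\le\frac{(2+\mu)L}{2\mu^2}(1-\mu+2L)\le1-r^2|G|^2 .$$
Since $e^{2U}=e^{2\lambda}r^2$ and $|w-\xi|=r$, claim 2 follows.
\end{proof}

\subsection{The Lower Bound}

\begin{Theorem}\label{lower}
Assume (\ref{narrow}). Let $q$ be admissible, and let $\lambda=\lambda(\nu)$ for the measure of Lemma~\ref{meas}. Then $\lambda>0$. For every $\lambda'>\lambda$,
$$P_{\mathcal M_q}\big[\tau\le\ln(1/\epsilon)/\lambda'\big]\to0\qquad(\epsilon\to0),$$
uniformly over all extractors with error $\epsilon$.
\end{Theorem}

\begin{proof}
Take $\lambda'>\max(\lambda,0)$. Put $\eta=(\lambda'-\lambda)/2$ and $n=\lfloor\ln(1/\epsilon)/\lambda'\rfloor$. For small $\epsilon$ we have $2\epsilon\le e^{-(\lambda+\eta)n}$.

Let $f(x)$ be the expectation of $Y$ when the first $n$ symbols are $x$ and the later symbols come from $\mathcal M_a$. Then $|f|\le1$, and $|f(x)|=1$ whenever the extractor stops within $x$. Regard $f$ as a multi-affine function of $n$ variables. Its value at any point of $\{\mu-\delta,\mu+\delta\}^n$ is $E_{\mathcal R}[Y]$ for some $\mathcal R\in\mathcal I$, so it has modulus at most $2\epsilon$.

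Consider the tensor power
$$S(w)=Q_w^{\otimes n}(f)=e^{2nU(w)}\sum_{J\subseteq\{1,\ldots,n\}}|K(w)|^{|J|}\,|\phi_J(w)|^2 .$$
Here $\phi_J$ is the holomorphic function obtained by applying $f\mapsto f(w)$ in the coordinates in $J$, and $f\mapsto G(w)f(w)-f'$ in the others.

Tensor powers preserve the order of positive semidefinite forms. By Lemma~\ref{forms}, it follows that $S\le1$ on the imaginary axis, and $S\le e^{2\lambda n}(2\epsilon)^2\le e^{-2\eta n}$ on both sides of $I$.

Let $c=2\eta/\max_IV$. The function $Se^{cnV}$ is bounded and subharmonic on $\Omega$, and it is at most $1$ on the boundary. Hence it is at most $1$ everywhere. Let $k(x)$ be the number of zeros in $x$. Claim 3 of Lemma~\ref{forms} now gives, for small $\theta>0$,
\begin{equation}\label{key}
\sum_xf(x)^2\,d_+^{\,k(x)}d_-^{\,n-k(x)}\le e^{-cnV(\theta)} .
\end{equation}

We compare these weights with $\mathcal M_q$. We have $V(\theta)=2\kappa\theta+O(\theta^2)$ and $g(\theta)=\kappa+O(\theta)$. Therefore
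\begin{align*}
\kappa\ln\frac{d_+}\kappa+(1-\kappa)\ln\frac{d_-}{1-\kappa}
&=\Big[\kappa\ln\frac{g(\theta)}\kappa+(1-\kappa)\ln\frac{1-g(\theta)}{1-\kappa}\Big]
+\Big[2\kappa\ln\frac{1+\theta}{1-\theta}-2V(\theta)\Big]
\end{align*}
is $O(\theta^2)$, because the linear terms cancel in each bracket. Fix $\theta$, independently of $n$, so small that this quantity is at least $-cV(\theta)/2$. If $|k(x)-\kappa n|\le n^{2/3}$, then
$$d_+^{\,k(x)}d_-^{\,n-k(x)}\ge P_{\mathcal M_q}(x)\,e^{-cnV(\theta)/2-O(n^{2/3})}.$$
We use (\ref{key}) for these $x$ and Hoeffding's inequality for the others:
$$P_{\mathcal M_q}[\tau\le n]\le E_{\mathcal M_q}[f^2]\le e^{-cnV(\theta)/2+O(n^{2/3})}+2e^{-2n^{1/3}}\to0 .$$

Finally, the parity of $n$ symbols has error at most $(1-2a)^n$. If $\lambda$ were smaller than $\ln\frac1{1-2a}$, this would contradict what we have just proved. So $\lambda>0$.
\end{proof}

\section{Construction: Corrected Parity}\label{con}

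The extractor of this section almost always returns the parity of its first $n$ symbols. The bias of parity is far smaller than the probability of seeing an atypical number of zeros. We can therefore use the outputs on atypical inputs to cancel most of that bias, for all sources at once. Condition (\ref{narrow}) is not used until Theorem~\ref{main}.

\subsection{Construction}

Let $k$ be the number of zeros among the first $n$ symbols, and let $T\subseteq\{0,\ldots,n\}$. A \emph{table} for $(T,\lambda)$ is a function $F:\{0,\ldots,n\}\to[-1,1]$ such that
$$F(k)=(-1)^k\ \text{ for }k\in T,\qquad |E_{\mathcal R}[F(k)]|\le e^{-\lambda n}\ \text{ for all }\mathcal R\in\mathcal I .$$
The expectation is affine in each probability $P[x_i=1]$. So it suffices to check the laws $P_0,\ldots,P_n$ of $k$, where $P_j$ arises when $j$ of these probabilities equal $a$ and the rest equal $b$. Finding a table is thus a linear program with $n+1$ variables.

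\begin{Construction}\label{C}
Let $F$ be a table for $(T,\lambda)$, with $\lambda>0$. Choose $l=O(n)$ such that $2^{1-l}+l(1-2a)^l\le e^{-\lambda n}$.
\begin{enumerate}
\item Read $n$ symbols. If $k\in T$, output $(-1)^k$ and stop.
\item Otherwise read $l$ further blocks of $l$ symbols. Take their parities as the binary digits of an integer $Z\in[0,2^l)$. Output $1$ if $Z<2^{l-1}(1+F(k))$, and $-1$ if not.\hfill$\Box$
\end{enumerate}
\end{Construction}

The integer $Z$ is independent of $k$ and within distance $l(1-2a)^l/2$ of uniform. Hence $|E[Y\mid k]-F(k)|\le e^{-\lambda n}$, and the construction has error $e^{-\lambda n}$. Its expected input length is $n+l^2P[k\notin T]$.

The next lemma provides the table. We need $F$ to equal parity exactly on $T$, since otherwise the extractor could not stop after the first step.

\begin{Lemma}\label{table}
Let $\nu$ be a measure with $\kappa=\kappa(\nu)\le1$, let $\lambda\le\lambda(\nu)$, and let $0<\eta<1$. Let $T$ consist of $d$ consecutive integers in $[0,(\kappa-3\eta)n]$, where $d\ge2$ is even and
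\begin{equation}\label{width}
d\ln(4en/d)\le\mu^2\eta^3n/5000 .
\end{equation}
If $n$ is large enough in terms of $\mu$ and $\eta$, then a table for $(T,\lambda)$ exists.
\end{Lemma}

\begin{proof}
Suppose not. Let $F$ range over the functions into $[-1,1]$ that equal $(-1)^k$ on $T$. The vectors $(\sum_kP_j(k)F(k))_{j}$ form a compact convex set, which misses the cube $[-e^{-\lambda n},e^{-\lambda n}]^{n+1}$. A separating hyperplane gives real numbers $\beta_j$ such that, with $u_k=\sum_j\beta_jP_j(k)$ and after scaling,
\begin{equation}\label{sep}
\sum_{k\in T}(-1)^ku_k>\sum_{k\notin T}|u_k|+e^{-\lambda n}\sum_j|\beta_j|=1 .
\end{equation}
Put $M=\sum_k|u_k|>1$ and $C(y)=\sum_ku_ky^k$.

\emph{Step 1: a bound on $C$.} Let $y=(w-1)/(w+1)$ with $\Re w\ge0$. Then $|y|\le1$, so $|C(y)|\le M$. A symbol with $P[x_i=1]\in\{a,b\}$ contributes the factor $(w-\mu\mp\delta)/(w+1)$ to the generating function of $k$. At $w=\mu+it$, both factors have modulus $e^{-\varphi(t)}$. For $t\in\operatorname{supp}\nu$, (\ref{sep}) therefore gives
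$$|C(y)|\le e^{n(\lambda-\varphi(t))}\le e^{-nV_\nu(w)} .$$
The maximum principle, applied to $\ln|C(y)|+nV_\nu(w)$ off $\mu+i\operatorname{supp}\nu$, shows that $|C(y)|\le Me^{-nV_\nu(w)}$ in the whole half-plane.

Next,
$$V_\nu(w)=\int\operatorname{artanh}\frac{2\mu\Re w}{\mu^2+|w-is|^2}\,d\nu(s)\ge\frac{2\kappa\Re w}{(1+|w|/\mu)^2}.$$
Take $w=\tanh(\zeta/2)$, so that $y=-e^{-\zeta}$. If $\Re\zeta\ge0$ and $|\zeta|\le1$, then $|w|\le|\zeta|$ and $2\Re w\ge(1-|\zeta|)\Re\zeta$. With $r=\mu\eta/3$, we obtain
\begin{equation}\label{Cb}
|C(-e^{-\zeta})|\le Me^{-n(\kappa-\eta)\Re\zeta}\qquad\text{for }\Re\zeta\ge0,\ |\zeta|\le r .
\end{equation}

\emph{Step 2: a smooth cutoff.} Put $\alpha=r^2/64$, $c=\alpha\eta/4$ and $\rho=(d/4en)^d$. By (\ref{width}), $\rho\ge e^{-cn/2}$ and $d\le cn/2$. Let $k_*=(\kappa-2\eta)n$, and let $\Phi$ be the standard normal distribution function. Define
$$W(k)=\Phi\Big(\frac{k_*-k}{\sqrt n}\Big)=\frac1{2\pi}\int_{\mathbb R}e^{z(k_*-k)+nz^2/2}\,\frac{d\omega}z,\qquad z=\alpha+i\omega .$$
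On $T$ we have $W\ge1/2$ and $1-W\le e^{-\eta^2n/2}\le e^{-2cn}$. For complex $v$ with $|v|\le c$,
$$\sum_k(-1)^ku_kW(k)e^{vk}=\frac1{2\pi}\int_{\mathbb R}C(-e^{-(z-v)})\,e^{zk_*+nz^2/2}\,\frac{d\omega}z .$$
If $|\omega|\le r/2$, then (\ref{Cb}) bounds the numerator of the integrand by
$$M\exp\big(n[-\alpha\eta+c+\alpha^2/2-\omega^2/2]\big).$$
If $|\omega|>r/2$, then $|C|\le M$ bounds it by $M\exp(n[2\alpha-r^2/16-\omega^2/4])$. Both bounds are at most $Me^{-2cn-n\omega^2/4}$. So for large $n$ the sum has modulus at most $Me^{-2cn}$.

Cauchy's estimates at $v=0$, together with $j!\le(cn)^j$, now give
$$\Big|\sum_k(-1)^ku_kW(k)(k/n)^j\Big|\le Me^{-2cn}\qquad(0\le j\le d).$$
For $J\subseteq T$, let $\Pi_J(k)=\prod_{i\in J}\frac{k-i}n$. Then $|\Pi_J|\le1$ on $[0,n]$. As a polynomial in $k/n$, it has coefficients of total absolute value at most $2^d$. Hence
\begin{equation}\label{Pi}
\Big|\sum_k(-1)^ku_kW(k)\Pi_J(k)\Big|\le2^dMe^{-2cn}.
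\end{equation}

\emph{Step 3: a bound on $M$.} Let $j\in T$ and $J=T\setminus\{j\}$. Then $\Pi_J$ vanishes on $J$, and
$$|\Pi_J(j)|\ge\frac{(d-1)!}{(2n)^{d-1}}\ge\frac{d!}{(2n)^d}\ge2^d\rho .$$
Since $\sum_{k\notin T}|u_k|\le1$, (\ref{Pi}) implies $|u_j|\le2\rho^{-1}(1+Me^{-2cn})$. Summing over $j$ and rearranging gives $M\le8ne^{cn/2}$ for large $n$.

\emph{Step 4: the contradiction.} Because $d$ is even, $\rho\le d!/n^d\le\Pi_T(k)\le1$ for every $k\in\{0,\ldots,n\}\setminus T$. So $W(1-\Pi_T)$ lies in $[0,1-\rho]$ off $T$, and it is within $e^{-2cn}$ of $1$ on $T$. Applying (\ref{Pi}) with $J=\emptyset$ and $J=T$, we find
$$\sum_{k\in T}(-1)^ku_k\le1-\rho+3\cdot2^dMe^{-2cn}\le1-e^{-cn/2}+24ne^{-cn}.$$
For large $n$ this is less than $1$, contrary to (\ref{sep}).
\end{proof}

\subsection{Efficiency Analysis}

\begin{Theorem}\label{upper}
Let $q\in[a,b]$ and $0<\lambda<\Lambda(q)$. As $\epsilon\to0$, Construction~\ref{C} achieves error $\epsilon$ with expected input length $\ln(1/\epsilon)/\lambda+O(1)$ on $\mathcal M_q$. It never reads more than $O(\ln^2(1/\epsilon))$ symbols.
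\end{Theorem}

\begin{proof}
Choose $\nu$ with $\kappa(\nu)=1-q$ and $\lambda(\nu)>\lambda$. For $0<\eta<q/4$, let $\nu'=(1+\frac{4\eta}{1-q})\nu$. On the support of $\nu$ we have $V_\nu(\mu+it)\le\varphi(t)\le\varphi(0)$. Therefore
\begin{equation}\label{scale}
\kappa(\nu')=1-q+4\eta,\qquad\lambda(\nu')\ge\lambda(\nu)-\frac{4\eta\,\varphi(0)}{1-q}.
\end{equation}
Fix $\eta$ so small that $\lambda(\nu')\ge\lambda$, and put $n=\lceil\ln(1/\epsilon)/\lambda\rceil$. Let $T$ be a shortest run of consecutive integers, of even size, that contains every $k$ with $|k-(1-q)n|\le n^{2/3}$. For large $n$, Lemma~\ref{table} applied to $\nu'$ gives a table for $(T,\lambda)$. By Hoeffding's inequality, the expected input length is at most $n+2l^2e^{-2n^{1/3}}=n+o(1)$.
\end{proof}

\begin{Theorem}\label{main}
If $b-a\le2a^2(1-a-b)^2$, then for every $q\in[a,b]$,
$$\lim_{\epsilon\to0}\frac{\ln(1/\epsilon)}{N_q(\epsilon)}=\Lambda(q)>0 .$$
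The supremum defining $\Lambda(q)$ is attained by the measure of Lemma~\ref{meas}.
\end{Theorem}

\begin{proof}
Let $\nu$ be that measure. By Lemma~\ref{admL} and Theorem~\ref{lower}, $\lambda(\nu)>0$ and the upper limit is at most $\lambda(\nu)$. By Theorem~\ref{upper}, the lower limit is at least $\Lambda(q)$. Since $\Lambda(q)\ge\lambda(\nu)$, all these quantities are equal.
\end{proof}

\begin{Corollary}\label{multi}
Under the same assumptions, fix $m\ge1$. Consider seedless extractors whose $m$-bit output is $\epsilon$-close to uniform on all of $\mathcal I$. As $\epsilon\to0$, their least expected input length on $\mathcal M_q$ lies between $1-o(1)$ and $2-2^{1-m}+o(1)$ times $\ln(1/\epsilon)/\Lambda(q)$.
\end{Corollary}

\begin{proof}
The lower bound applies to the first output bit. For the upper bound we use the simplex code. Run $2^m-1$ copies of Construction~\ref{C}, with error $\epsilon'$, on disjoint sets of positions fixed in advance. Place all the first steps at the beginning, and read the remaining positions only if some copy needs them.

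Index the independent outputs $Y_v$ by the nonzero $v\in\{0,1\}^m$, and let output $j$ be $\prod_{v:v_j=1}Y_v$. Every nonempty product of outputs is a product of $2^{m-1}$ distinct $Y_v$. By Fourier inversion, the distance from uniform is at most $2^m(2\epsilon')^{2^{m-1}}$. So we may take $\ln(1/\epsilon')=2^{1-m}\ln(1/\epsilon)+O(1)$.
\end{proof}

\section{Variable Length and Fixed Length}\label{sl}

We now evaluate the exponent when the uncertainty is small. In the next theorem, $\epsilon$ tends to zero first, and $o(1)$ refers to $\delta\to0$.

\begin{Theorem}\label{small}
Fix $0<p<1/2$, let $[a,b]=[p-\delta/2,\,p+\delta/2]$, and let $\Lambda_0$ be given by (\ref{L0}).
\begin{enumerate}
\item Uniformly for $q\in[a,b]$, we have $\Lambda(q)=\Lambda_0(3p-2p^2)+o(1)$.
\item The lower and upper limits of $\ln(1/\epsilon)/N_{\max}(\epsilon)$ both equal $\Lambda_0(3p-2p^2)+o(1)$.
\item The upper limit of $\ln(1/\epsilon)/N_{\rm fix}(\epsilon)$ is at most $\Lambda_0(2p)+o(1)$.
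\end{enumerate}
\end{Theorem}

\begin{proof}
Here $\mu=1-2p$ is fixed, so (\ref{narrow}) holds for small $\delta$. In Lemma~\ref{meas} we have $\ell\le\delta/(2a)=O(\delta)$. The derivative of $\Lambda_0$ is $O(\ln(1/\delta))$ on compact subsets of $(0,1)$.

1) For $q\in[a,b]$, (\ref{gam}) gives $\gamma=1-(1-2p)(1-p)+O(\delta)=3p-2p^2+O(\delta)$. Now apply (\ref{lam}) and Theorem~\ref{main}.

2) Since $N_{\max}\ge N_a$, the upper limit is at most $\Lambda(a)$. For the other direction, follow the proof of Theorem~\ref{upper} with $q=a$, the optimal measure, and $\eta=\delta^{1/4}$. This time let $T$ cover the integers from $(1-b)n-n^{2/3}$ to $(1-a)n+n^{2/3}$. Then $d/n\to\delta$, so (\ref{width}) holds for small $\delta$ and large $n$. The expected length is $n+o(1)$, uniformly over $\mathcal I$. By (\ref{scale}), the exponent achieved is $\Lambda(a)-O(\delta^{1/4}\ln(1/\delta))$.

3) Take $q=\delta$, which is admissible by Lemma~\ref{admL}. Theorem~\ref{lower} does not require $\mathcal M_q$ to belong to $\mathcal I$. For constant $\tau$, it shows that the upper limit is at most $\lambda(\nu)$. By (\ref{gam}), $\gamma=2p+O(\delta)$, and (\ref{lam}) gives $\lambda(\nu)=\Lambda_0(2p)+o(1)$.
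\end{proof}

For fixed $\gamma$ and $p$ we have $\Lambda_0(\gamma)=\gamma\ln(1/\delta)+O(1)$. This gives the following separation.

\begin{Corollary}
In the setting of Theorem~\ref{small},
$$\liminf_{\delta\to0}\ \liminf_{\epsilon\to0}\ \frac{N_{\rm fix}(\epsilon)}{N_{\max}(\epsilon)}\ge\frac32-p>1 .$$
\end{Corollary}

The cascade in \cite[Construction~4]{ZB} guarantees error $\epsilon_1+\epsilon_2$, where $\epsilon_1$ is the error of its fixed-length first stage. To guarantee error $\epsilon$ in this way, it must read at least $N_{\rm fix}(\epsilon)$ symbols. It therefore loses the same factor, whichever components are used.

\begin{Example}\label{ex2}
Let $[a,b]=[0.09,0.1]$ and $q=0.095$. Then $\mu=0.81$ and $2a^2\mu^2>0.0106>\delta$. The proof of Lemma~\ref{admL} gives $\gamma\ge0.2529$, so $\ell<0.0383$. By (\ref{gam}), $0.2641<\gamma<0.2676$, and hence $1.024<\Lambda_0(\gamma)<1.041$. The right side of (\ref{lam}) is less than $0.0031$. We conclude that $1.02<\Lambda(q)<1.05$, as stated in Example~\ref{ex1}.\hfill$\Box$
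\end{Example}

\section{Conclusion and Discussion}

For independent bits with probabilities in a narrow interval, we have found the asymptotically least expected number of symbols needed for one nearly fair bit, measured on any given coin in the interval. A single measure governs both bounds. Its potential limits the generating functions that could obstruct the construction, and the gradient of that potential gives the quadratic forms that rule out every better extractor.

Several questions remain open. For intervals that violate (\ref{narrow}), Theorem~\ref{upper} still applies, but we have no matching lower bound. The exponent for the worst source is determined only up to a term that vanishes with $\delta$, and for fixed-length extractors we have only an upper bound on the exponent. For a fixed number $m\ge2$ of output bits, Corollary~\ref{multi} leaves a factor smaller than two. We have not treated the case in which $m$ is proportional to $\ln(1/\epsilon)$, which would connect these results with the efficiency studied in \cite{ZB}.

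\end{document}
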